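# Energy-Based and Euclidean Voronoi Partitions of $n$ Vehicles at Equal Speed Can Change $\Omega(n^2\alpha(n))$ Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constant flow, a vehicle that minimizes its energy moves along a straight line at the speed of the flow. We study how often Voronoi neighbors change when $n$ vehicles move in this way. We first show that the dominance-based upper bound of Ru and Martínez on the neighbor sets undergoes $\Theta(n^3)$ insertions in the worst case. We then construct a collision-free fleet whose true energy-based neighbor sets undergo $\Omega(n^2\alpha(n))$ insertions, where $\alpha$ is the inverse Ackermann function. The same bound holds for any supersets whose sizes are bounded by a fixed function of the number of true neighbors. Finally, we show that the Euclidean Delaunay triangulation of this fleet changes $\Omega(n^2\alpha(n))$ times. This improves the quadratic lower bound for the classical problem of points moving along lines at unit speed.

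## I. Introduction

Battery-powered vehicles in a river or an ocean can share their work by assigning each location to the vehicle that reaches it with the least energy. A vehicle can compute its region from the positions of its Voronoi neighbors alone. As the vehicles move, however, each must keep replacing the vehicles that it tracks. The number of these replacements limits every algorithm that maintains the partition explicitly.

Ru and Martínez [1] introduced this partition for constant flows. They bound the neighbors of a vehicle by a set of non-dominated generators, observe in simulations that this set is small, and maintain it dynamically to avoid unnecessary recomputation. In this paper, we ask how many updates remain necessary even with a perfect bound. Their model supplies a natural class of motions, because all its minimum-energy trajectories are straight and have the same ground speed. Its level sets are parabolas, and the scaling symmetry of a parabola lets us meet the speed constraint. The resulting construction also applies to the Euclidean distance.

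Euclidean Voronoi diagrams of moving points have a long history. Guibas, Mitchell, and Roos [2] proved a nearly cubic upper bound on the number of changes. The case of straight motion at unit speed is Problem 2 of The Open Problems Project [3], and for it Rubin [4] proved the bound $O(n^{2+\delta})$ for every $\delta>0$. The best published lower bound that we know of is $\Omega(n^2)$; see [4], [5].

Inverse Ackermann factors are known for piecewise linear objects. Hart and Sharir [6] showed that Davenport–Schinzel sequences of order three have maximum length $\Theta(n\alpha(n))$, and Wiernik and Sharir [7] attained this order with envelopes of segments. Chew et al. [8] obtained an $\Omega(n^2\alpha(n))$ bound for Voronoi diagrams of lines in space under a polyhedral distance. We borrow three ideas from this literature: the envelope of circles through two sites [2], [4]; the multiplication of one envelope by many nearly coincident objects; and the double recursion on *fans* of [6], [7], in the form simplified by Shor (see [5]).

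Our contributions are these. i) We determine the worst-case number of insertions into the bound of [1] under minimum-energy motion. ii) We realize the Hart–Sharir recursion in the three-parameter family $(\kappa-\beta t)/(t-c)^2$, which is the family produced by vehicles passing a convoy. iii) We deduce an $\Omega(n^2\alpha(n))$ lower bound for maintaining energy-based neighbors, or short lists that contain them. iv) We obtain the same lower bound for Euclidean Delaunay triangulations under unit-speed motion.

Section II formulates the problem, and Section III describes the partition by parabolas. Section IV constructs the envelope, from which Section V derives the lower bounds. Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

The flow has velocity $(B,0)$ with $B>0$. By [1, Proposition 1], the least energy needed to move from $p$ to $z$ is
$$J(p,z)=2B\,(|p-z|+x_p-x_z),$$
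and it is attained by traversing the segment $pz$ at ground speed $B$. We choose units so that $B=1$.

The energy-based cell of a generator $p$ consists of the points $z$ at which $p$ minimizes $J(\cdot,z)$ among all generators. Two generators are *Voronoi neighbors* if their cells share more than one point.

**Definition 1.** A *fleet* is a set of trajectories $p(t)=p(0)+tv_p$, $t\ge0$, with $|v_p|=1$. The set of Voronoi neighbors of vehicle $p$ at time $t$ is $\mathcal N_V(p,t)$.

**Definition 2.** A *candidate list* for $p$ is a family of sets of vehicles $\mathcal L(t)\supseteq\mathcal N_V(p,t)$. Its *number of insertions* is the supremum of $\sum_i|\mathcal L(t_i)\setminus\mathcal L(t_{i-1})|$ over finite increasing sequences of times.

A candidate list may be chosen with full knowledge of the future. For the Euclidean distance, we count the following events.

**Definition 3.** A *regular co-circularity* is a pair $(z,t)$ such that exactly four vehicles are nearest to $z$ at time $t$, and the three differences of their squared distances to $z$ have a nonsingular Jacobian with respect to $(z,t)$.

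At such an event, one vehicle crosses the otherwise empty circle through three others, so the Delaunay triangulation flips an edge.

**Problem 1.** For a fleet of $n$ vehicles, how many insertions can short candidate lists be forced to make, and how many regular co-circularities can occur?

The starting point is the list $\mathcal N_G$ of [1], which we evaluate at times when all ordinates are distinct. Fix $p^1$, and let $y_{p^3}>y_{p^1}$. By [1, Theorem 2 and Corollary 1], $p^2$ dominates $p^3$ exactly when
$$y_{p^1}<y_{p^2}\le y_{p^3},\qquad (y_{p^3}-y_{p^1})(x_{p^2}-x_{p^1})\le(x_{p^3}-x_{p^1})(y_{p^2}-y_{p^1}). \tag{1}$$
In words, $p^2$ lies on or directly upstream of the segment $p^1p^3$. The case $y_{p^3}<y_{p^1}$ is symmetric. The list $\mathcal N_G(p^1)$ consists of the generators dominated by no other, and it contains all Voronoi neighbors of $p^1$ [1, Theorem 3].

**Proposition 1.** Over fleets of $n$ vehicles, the maximum total number of insertions into the lists $\mathcal N_G$ is $\Theta(n^3)$.

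To state how far this can be reduced, let $A_1(x)=2x$, and let $A_{k+1}(x)$ be the result of applying $A_k$ to $1$ a total of $x$ times. Put $\alpha(n)=\min\{k:A_k(k)\ge n\}$. From now on, $n$ is large enough that
$$r:=\alpha(n)-5\ge4.$$

## III. Energy-Based Cells and Empty Parabolas

The generators that can reach a given point with a given positive energy fill a parabolic region opening upstream. This gives an analogue of the empty-circle test. For $\gamma>0$ and $Y\in\mathbb R$, let
$$\psi_{\gamma,Y}(p)=x_p+\gamma(y_p-Y)^2.$$

**Proposition 2.** Let $P$ be a finite set of generators.

(a) The point $z=(\min_P\psi_{\gamma,Y}-\frac1{4\gamma},\,Y)$ lies in the cells of exactly those generators that minimize $\psi_{\gamma,Y}$.

(b) Every point $z=(X,Y)$ with $\min_{p\in P}J(p,z)>0$ has this form for some $\gamma>0$.

Consider a generator at the origin and take $Y=0$. As $\gamma$ decreases, the first generator to tie with it is the one with the largest positive value of $-x_p/y_p^2$. Under straight motion, this ratio is a linear function of time divided by the square of a linear function.

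**Remark 1.** The ratio is unchanged by $(x,y)\mapsto(\lambda^2x,\lambda y)$. Choosing $\lambda$ separately for each vehicle will equalize the speeds without changing any ratio. ♦

## IV. A Superlinear Envelope

A *profile* is a triple $a=(c_a,\kappa_a,\beta_a)$ of positive numbers. We call $c_a$ its *birth time* and associate with it the function
$$g_a(t)=\frac{\kappa_a-\beta_at}{(t-c_a)^2}.$$

**Example 1.** Let $a=(1,2,10^{-3})$ and $b=(10,1,10^{-6})$. At times $2,11,100,2000$, the larger function belongs to $a,b,a,b$, respectively. Each profile leads near its birth. Later the larger $\kappa$ leads, and finally the smaller $\beta$ does. ♦

### A. Schedules

The recursion will move the birth times of profiles that have already been constructed. We therefore use estimates of $t^2g_a(t)$ that tolerate large multiplicative changes in $c_a$. For $M\ge10$, put
$$f_a^-(t)=\kappa_a-\beta_at+\frac{c_a}{Mt},\qquad f_a^+(t)=\kappa_a-\beta_at+\frac{Mc_a}{t}.$$
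Call $I=(I_1,\dots,I_m)$ *descending* if its entries are nonempty open subintervals of $(1,2)$ with $\sup I_{k+1}\le\inf I_k$.

**Definition 4.** Let $d,m\ge0$ be integers, let $M\ge10$, and let $I$ be descending of length $m$. A *$(d,m,M,I)$-schedule* consists of finitely many *fans* and finitely many *marked times*. Each fan has a positive birth time and an ordered list of $m$ profiles. Each marked time has one profile as its *owner*. The following conditions must hold.

- **(S1)** In a fan born at $c$, the $k$th profile $a$ has $c_a=c$, $\kappa_a\in I_k$, and $\beta_ac\le1/M$.
- **(S2)** The birth time of a fan differs by a factor of at least $M$ from that of every other fan and from every marked time.
- **(S3)** Each profile owns exactly $d$ marked times, all after its birth. The marked times are partitioned into *rounds*, each consisting of at least $r$ times with distinct owners. The closed intervals spanned by the rounds are disjoint and contain no birth time.
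- **(S4)** If $a$ owns $t$, then every profile $b$ with $c_b<t$ satisfies
$$f_a^-(t)>\inf I_m+Mc_b/t, \tag{2}$$
$$f_a^-(t)>f_b^+(t)\quad\text{if }b\ne a. \tag{3}$$

Inequality (2) reserves room for one more profile in each fan. Define
$$C(0,m)=1,\qquad C(d,0)=r\quad(d\ge1),$$
$$C(d,m)=C(d,m-1)\,C\bigl(d-1,C(d,m-1)\bigr)\quad(d,m\ge1).$$

**Proposition 3.** For all $d,m,M,I$ as in Definition 4, there is a $(d,m,M,I)$-schedule with exactly $C(d,m)$ fans. Moreover, $C(d,m)\le A_{d+2}(3m+r)$.

### B. The Envelope

**Theorem 1.** There are $N$ profiles, with $n/4\le N\le n/2$, and a set $\mathcal T$ of $rN$ positive times with the following properties.

(a) Each $t\in\mathcal T$ has an owner $a$ such that $g_a(t)>\max\{0,g_b(t)\}$ for all $b\ne a$.

(b) The set $\mathcal T$ is partitioned into rounds as in (S3).

**Remark 2.** Away from the poles, $g_a-g_b$ has the sign of a polynomial of degree at most three. By [6], the maximizer among $N$ distinct such functions changes $O(N\alpha(N))$ times. Theorem 1 is therefore optimal up to a constant factor. ♦

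## V. Lower Bounds for Moving Vehicles

### A. The Fleet

Both partitions commute with translations, so we work in a frame moving with ground velocity $(0,-1)$. Take the profiles of Theorem 1 and small $\varepsilon,\eta>0$. The fleet consists of a *convoy*, at rest in this frame,
$$q_j=(0,j\eta),\qquad j=1,\dots,n-N,$$
and one *scout* for each profile $a$,
$$p_a(t)=(x_a(t),y_a(t))=\bigl(-\varepsilon\lambda_a^2(\kappa_a-\beta_at),\ \lambda_a(t-c_a)\bigr). \tag{4}$$
Here $\lambda_a$ is the unique positive root of
$$\varepsilon^2\beta_a^2\lambda^3+\lambda=2. \tag{5}$$
The ground velocity of $p_a$ is $(\varepsilon\beta_a\lambda_a^2,\lambda_a-1)$, which has length one by (5). Also $-x_a/y_a^2=\varepsilon g_a$, and $\lambda_a\to2$ as $\varepsilon\to0$.

### B. Energy-Based Partition

**Theorem 2.** If $r=\alpha(n)-5\ge4$, there are a collision-free fleet of $n$ vehicles and a finite set $\mathcal T$ of times such that at least $n/2-2$ vehicles $q$ have both of the following properties.

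(a) At every time in $\mathcal T$, $q$ has exactly three Voronoi neighbors.

(b) Every candidate list for $q$ that has at most $r/2+2$ entries at each time in $\mathcal T$ makes at least $rn/8$ insertions.

Since $r\to\infty$ with $n$, the next statement follows at once.

**Corollary 1.** Fix a function $\phi:\mathbb N\to\mathbb N$. For the fleets of Theorem 2, any candidate lists satisfying $|\mathcal L|\le\phi(|\mathcal N_V|)$ make $\Omega(n^2\alpha(n))$ insertions in total. In particular, this holds for the true neighbor sets.

**Remark 3.** Some size restriction is needed, since a list of all vehicles never changes. Under the restriction of Corollary 1, no replacement for $\mathcal N_G$ improves its worst-case number of insertions by more than a factor $O(n/\alpha(n))$. ♦

### C. Euclidean Partition

**Theorem 3.** The fleet of Theorem 2 can be chosen to have at least $rn^2/16$ regular co-circularities. These persist under all sufficiently small perturbations of the initial positions and velocities. Hence the Euclidean Delaunay triangulation of $n$ points moving along lines at unit speed can change $\Omega(n^2\alpha(n))$ times, even for generic such motions.

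## VI. Conclusions

Minimum-energy motion can force superquadratically many changes in both the energy-based and the Euclidean Voronoi partition. Together with [4], Theorem 3 places the answer to the Euclidean unit-speed problem between $\Omega(n^2\alpha(n))$ and $O(n^{2+\delta})$.

The construction is asymptotic and uses widely separated time scales, so it says nothing about typical fleets. We have not proved a matching upper bound for either partition. By Remark 2, a larger lower bound would need more than one envelope of the present kind. It also remains to determine how long candidate lists must be before $O(n^2)$ insertions suffice.

## Appendix

### Proof of Proposition 1

For a fixed triple of vehicles, (1) is decided by the signs of a bounded number of polynomials in $t$ of degree at most two. Thus, for fixed $p^1,p^3$, the times at which $p^3$ is dominated form $O(n)$ intervals. This gives the upper bound.

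For the lower bound, put $h=\lfloor n/2\rfloor$. In the frame of Section V-A, take
$$u_i=(-i^2,i)\quad(1\le i\le h),\qquad w_k(t)=(-n^2,\,2t-2kn)\quad(1\le k\le n-h).$$
All ground speeds equal one. Let $i\le\lfloor h/2\rfloor<j$. By strict concavity, the vehicles $u_{i+1},\dots,u_{j-1}$ lie strictly downstream of the segment $u_iu_j$.

At times that are multiples of $n$, no $w_k$ has ordinate in $[1,h]$, so $u_j\in\mathcal N_G(u_i)$. When some $w_k$ has ordinate $\lfloor h/2\rfloor+\frac12$, it dominates $u_j$. Each of these $\Omega(n^2)$ pairs therefore causes $n-h$ insertions. ∎

### Proof of Proposition 2

Let $z=(X,Y)$ and $\rho>0$. The inequality $J(p,z)\le2\rho$ says that $|p-z|\le\rho+X-x_p$. This is equivalent to
$$(y_p-Y)^2\le\rho^2+2\rho(X-x_p),$$
because the latter inequality forces $\rho+X-x_p\ge\rho/2>0$. With $\gamma=1/(2\rho)$, we obtain
$$J(p,z)\le2\rho\iff\psi_{\gamma,Y}(p)\le X+\tfrac1{4\gamma},$$
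and equality on one side is equivalent to equality on the other. This proves (a). For (b), take $2\rho=\min_PJ(\cdot,z)$. ∎

### Proof of Proposition 3

We use three observations.

- A schedule remains a schedule when $M$ is decreased to any value at least $10$.
- It remains a schedule under *dilation* by $c>0$, which multiplies all birth and marked times by $c$ and divides each $\beta_a$ by $c$.
- Say that $b$ has *expired* at $t$ if $t\ge Mc_b$ and $\beta_bt\ge2$. Then $f_b^+(t)<1$, so (3) for $b$ follows from (2).

We induct on $d$, and for fixed $d$ on $m$, proving the claim for all $M$ and $I$ together. For $d=0$, take one fan born at $1$, with any admissible values of $\kappa$, all $\beta_a=1/M$, and no marked times. For $d\ge1$ and $m=0$, take $r$ empty fans born at $1,M,\dots,M^{r-1}$. Now let $d,m\ge1$.

**The two ingredients.** Take a $(d,m-1,2M^2,(I_1,\dots,I_{m-1}))$-schedule $S$ with $\ell=C(d,m-1)\ge r$ fans. After dilation, its birth times are $1=s_1<\dots<s_\ell$, with $s_k\ge2M^2s_{k-1}$. Let $L$ be its largest birth or marked time, and let $\theta=\sup I_m$. Choose $K$ so that
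$$K\ge ML/|I_m|,\qquad K\beta_b\ge2\ \text{ for every profile $b$ of }S,$$
where $|I_m|\le1$ is the length of $I_m$. In particular, $K\ge ML\ge2M^3$. For $1\le k\le\ell$, put
$$\tau_k=K^{2(\ell-k)+1},\qquad\delta_k=\frac1{K\tau_k},\qquad I'_k=(\theta-2\delta_k,\ \theta-\delta_k).$$
The list $I'$ is descending because $\delta_{k+1}=K^2\delta_k$. Its intervals lie in $I_m$ because $2\delta_\ell=2/K^2<|I_m|$. Put $M'=K^{4\ell}$, and take a $(d-1,\ell,M',I')$-schedule $S'$ with $C(d-1,\ell)$ fans.

**The construction.** Keep the marked times, owners, and rounds of $S'$. Replace each fan of $S'$, born at $c$ with profiles $a_1,\dots,a_\ell$, as follows.

1. Insert a copy of $S$ dilated by $c$.
2. Change the birth time of $a_k$ to $cs_k$, and append $a_k$ to the $k$th fan of the copy.
3. Mark $c\tau_k$ with owner $a_k$, for $1\le k\le\ell$. These times form a new round.

Call the profiles from $S'$ *global* and those from copies of $S$ *local*. Call $[c,c\tau_1]$ the *window* of the replaced fan. The result has $\ell\,C(d-1,\ell)=C(d,m)$ fans.

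**Conditions (S1)–(S3).** Condition (S1) holds because $I'_k\subset I_m$ and $\beta_{a_k}cs_k\le L/M'\le1/M$.

Within a window, the birth and marked times of the copy lie in $[c,cL]$, and the new round lies in $[cK,c\tau_1]$. Every other birth or marked time of $S'$ is at most $c/M'$ or at least $M'c$. Since $K\ge ML$ and $M'\ge M\tau_1$, (S2) follows.

The same facts show that the windows are disjoint from one another and from the intervals spanned by the rounds of $S'$. Each global profile gains exactly one marked time, and all its marked times follow its new birth. This gives (S3).

**Condition (S4).** The local profiles of the window starting at $c$ have expired at every $t\ge Kc$. Let $a$ own $t$, and let $c_b<t$. There are three cases.

*Case I: $t$ comes from $S'$.* Let the window of $b$ start at $c$. Then $t\ge M'c$ and $Mc_b\le MLc\le M'c$. Moving the birth of $a$ later and replacing $M'$ by $M$ do not decrease $f_a^-(t)$. Thus (2) for $S'$ gives
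$$f_a^-(t)>\inf I'_\ell+M'c/t\ge\inf I_m+Mc_b/t.$$
If $b$ is global, its new value $f_b^+(t)$ is at most its value in $S'$, so (3) is inherited. If $b$ is local, it has expired.

*Case II: $t$ comes from a copy of $S$.* Then $m\ge2$. The last birth time $c^*$ before $t$ belongs to this copy, so (2) for $S$ gives
$$f_a^-(t)>\inf I_{m-1}+Mc^*/t\ge\theta+Mc_b/t.$$
This proves (2). It also proves (3) for global $b$, since $\kappa_b<\theta$. For local $b$ in the same copy, (3) is inherited from $S$. Local profiles of earlier copies have expired.

*Case III: $t=c\tau_k$ and $a=a_k$.* We have $\beta_ac\tau_k^2\le\tau_1^2/M'=K^{-2}$. Since $K>6M$ and $s_k\ge1$,
$$\tau_k\bigl(f_a^-(t)-\theta\bigr)>\frac{s_k}{M}-\frac2K-\frac1{K^2}>\frac{s_k}{2M}. \tag{6}$$
Hence $f_a^-(t)>\theta$. This proves (2), because $Mc_b/t\le ML/K\le|I_m|$.

All local profiles born before $t$ have expired. For global $b\ne a$,
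$$\tau_k\bigl(f_b^+(t)-\theta\bigr)<\tau_k(\kappa_b-\theta)+Mc_b/c. \tag{7}$$
Suppose that $b=a_h$ with $h<k$, or that $b$ belongs to an earlier window. Then $c_b\le cs_k/(2M^2)$, where in the second case we use $c_b\le cL/M'$. So the right side of (7) is less than $s_k/(2M)$.

Otherwise $b=a_h$ with $h>k$, and the right side is at most $-\tau_k\delta_{k+1}+ML=-K+ML\le0$. In both situations, (6) gives (3).

**The size bound.** The bound $C(d,m)\le A_{d+2}(3m+r)$ is immediate if $d=0$ or $m=0$. Otherwise write $A=A_{d+1}$, so that $A(x)\ge2^x$. Since $\ell\ge r\ge4$, induction gives
$$C(d,m)\le\ell A(4\ell)\le\ell A(A(\ell))\le A(A(\ell))^2\le A(A(A(\ell))).$$
Finally, $\ell\le A_{d+2}(3m-3+r)$ by induction, and $A(A_{d+2}(x))=A_{d+2}(x+1)$. ∎

### Proof of Theorem 1

Take a schedule with $d=r$, $m=1$, $M=10$, and $I_1=(1,2)$. Writing $\alpha=\alpha(n)$, its number of profiles is
$$C(r,1)\le A_{\alpha-3}(\alpha-2)\le A_{\alpha-1}(\alpha-2)\le\tfrac12A_{\alpha-1}(\alpha-1)<n/2.$$
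Take the union of $\lfloor n/(2C(r,1))\rfloor$ copies, dilated by successive powers of a sufficiently large constant. At a marked time, the profiles of later copies are not yet born. Those of earlier copies have expired and were born before the owner. The union is therefore a schedule. It has $N\in[n/4,n/2]$ profiles and $rN$ marked times, and (b) holds.

Let $a$ own $t$, and write $u_b=c_b/t$. By (S2), each $u_b$ is at most $1/10$ or at least $10$. We use
$$t^2g_b(t)=\frac{\kappa_b-\beta_bt}{(1-u_b)^2},\qquad 1+2u\le\frac1{(1-u)^2}\le1+3u\quad(0\le u\le\tfrac1{10}).$$
Inequality (2) with $b=a$ gives $\kappa_a-\beta_at>1$. Therefore
$$t^2g_a(t)\ge\kappa_a-\beta_at+2u_a>f_a^-(t)>1.$$
Now let $b\ne a$ have $g_b(t)>0$. If $u_b\ge10$, then $t^2g_b(t)\le2/81<1$. If $u_b\le1/10$, then (3) gives
$$t^2g_b(t)\le\kappa_b-\beta_bt+6u_b<f_b^+(t)<f_a^-(t).$$
This proves (a). ∎

### Proof of Theorems 2 and 3

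**Making the crossings simple.** Away from the birth times, $g_a-g_b$ has a nonzero derivative in $\kappa_b$. For distinct $a,b,e$, the map $(g_a-g_b,g_a-g_e)$ has rank two in $(\kappa_b,\kappa_e)$. By the parametric form of Sard's theorem, almost every vector $(\kappa_a)$ therefore has two properties away from the birth times: all zeros of each $g_a-g_b$ are simple, and no three functions agree. The conclusions of Theorem 1 survive small changes of this vector, so we may assume both properties.

**Energy-based neighbors.** Let $t\in\mathcal T$ have owner $a$, let $1<j<n-N$, and let $|Y-j\eta|\le\eta/2$. For every scout $b$,
$$\psi_{\gamma,Y}(p_b)-\psi_{\gamma,Y}(q_j)=W_b\,(\gamma-\varepsilon G_b), \tag{8}$$
where
$$W_b=(y_b-Y)^2-(j\eta-Y)^2,\qquad G_b=-\frac{x_b}{\varepsilon W_b}.$$
By (4), as $(\varepsilon,\eta)\to0$ we have $W_b\to4(t-c_b)^2>0$ and $G_b\to g_b(t)$, uniformly over these choices of $t,j,Y$. For all small $\varepsilon,\eta$, it follows that
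$$W_b>0\ \text{ for all }b,\qquad G_a>\max\{0,G_b\}\ \text{ for all }b\ne a. \tag{9}$$

We claim that $\mathcal N_V(q_j,t)=\{q_{j-1},q_{j+1},p_a\}$. If $|Y-j\eta|<\eta/2$ and $\gamma=\varepsilon G_a$, the minimizers of $\psi_{\gamma,Y}$ are exactly $q_j$ and $p_a$. Varying $Y$ in Proposition 2(a) shows that they are neighbors.

If $Y=(j\pm\frac12)\eta$ and $\gamma>\varepsilon G_a$, the minimizers are exactly $q_j$ and $q_{j\pm1}$. The corresponding common point has abscissa $\gamma\eta^2/4-1/(4\gamma)$, which varies with $\gamma$. These are neighbors too.

Conversely, all convoy vehicles have the same abscissa. Hence the cell of $q_j$ lies in the strip $|Y-j\eta|\le\eta/2$ and misses the cell of $q_i$ whenever $|i-j|\ge2$. Suppose that it shares a point $z=(X,Y)$ with the cell of $p_b$. Since $W_b>0$, we have $y_b\ne Y$, so $J(p_b,z)>0$. By Proposition 2, both $q_j$ and $p_b$ minimize some $\psi_{\gamma,Y}$. Equation (8) gives $\gamma=\varepsilon G_b\ge\varepsilon G_a$, so $b=a$ by (9). This proves the claim, and with it Theorem 2(a) for $n-N-2\ge n/2-2$ vehicles.

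**Counting insertions.** Consider a round of $\ell\ge r$ times and a list for $q_j$ as in Theorem 2(b). At the first time of the round, the list contains $q_{j-1}$ and $q_{j+1}$, and hence at most $r/2$ scouts. Each of the $\ell$ distinct owners must be listed at its own time. The round therefore forces at least $\ell-r/2\ge\ell/2$ insertions. The rounds span disjoint intervals, so the total is at least $rN/2\ge rn/8$.

**Euclidean events.** Let $t'<t''$ be consecutive times of one round. All functions $g_e$ are smooth on $[t',t'']$. The function of the owner of $t''$ is positive throughout this interval, because its numerator is decreasing. The two owners differ, so at some $t^*\in(t',t'')$ exactly two functions $g_a,g_b$ attain the maximum. This maximum is positive, and $g_a'(t^*)\ne g_b'(t^*)$.

Fix $1\le j<n-N$, and put $Y_j=(j+\frac12)\eta$. For every scout $e$, define
$$R_e=x_e^2+(y_e-j\eta)\bigl(y_e-(j+1)\eta\bigr),\qquad H_e=-\frac{x_e}{\varepsilon R_e}.$$
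As $(\varepsilon,\eta)\to0$, we have $R_e\to4(t-c_e)^2$ and $H_e\to g_e$ in $C^1[t',t'']$. For small $\varepsilon,\eta$, there is thus a time $t_j\in(t',t'')$ near $t^*$ at which all $R_e$ are positive and
$$H_a=H_b=:H>\max\{0,H_e\}\quad(e\ne a,b),\qquad H_a'\ne H_b'.$$
For $z=(X,Y)$, direct expansion gives
$$|z-q_{j+1}|^2-|z-q_j|^2=2\eta(Y_j-Y), \tag{10}$$
$$|z-p_e|^2-|z-q_j|^2=R_e\,(1+2\varepsilon XH_e)\quad\text{when }Y=Y_j. \tag{11}$$
At time $t_j$, the vehicles nearest to $z=(-1/(2\varepsilon H),Y_j)$ are therefore exactly $q_j,q_{j+1},p_a,p_b$. Expression (10) depends only on $Y$, so the Jacobian determinant of the three differences can be read from (10) and (11). Its absolute value is
$$4\varepsilon\eta R_aR_b\,|H_a'-H_b'|\ne0.$$
Thus $(z,t_j)$ is a regular co-circularity.

Different values of $j$ give different ordinates, and different pairs $t',t''$ give disjoint open time intervals. Since each round has at least four times, there are at least $\frac34rN\ge3rn/16$ such pairs. There are $n-N-1\ge n/3$ choices of $j$. We obtain at least $rn^2/16$ distinct events. By the implicit function theorem, all of them persist, and remain distinct and regular, under small perturbations of the motion.

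**Removing collisions.** Fix $\varepsilon,\eta$ small enough for the finitely many requirements above. The ordinates in (4) do not depend on the vector $(\kappa_a)$, and convoy vehicles never meet one another.

For any other pair of vehicles, there are two possibilities. If their ordinates agree at no more than one time, a collision imposes a nontrivial affine equation on $(\kappa_a)$. Otherwise they are scouts $a,b$ with equal $c$, $\lambda$, and $\beta$, and they collide only if $\kappa_a=\kappa_b$.

An arbitrarily small perturbation of $(\kappa_a)$ avoids these finitely many hyperplanes. It preserves the speeds, the regular co-circularities, and the strict inequalities (9), whose parameters range over a compact set. The resulting fleet satisfies both theorems. ∎

## References

[1] Y. Ru and S. Martínez, "Energy-based Voronoi partition in constant flow environments," arXiv:1111.0071, 2011.

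[2] L. J. Guibas, J. S. B. Mitchell, and T. Roos, "Voronoi diagrams of moving points in the plane," in *Graph-Theoretic Concepts in Computer Science*, LNCS 570, Springer, 1992.

[3] E. D. Demaine, J. S. B. Mitchell, and J. O'Rourke, Eds., *The Open Problems Project*, Problem 2.

[4] N. Rubin, "On kinetic Delaunay triangulations: A near-quadratic bound for unit speed motions," *J. ACM*, vol. 62, no. 3, 2015; arXiv:1312.2194.

[5] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[6] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, vol. 6, pp. 151–177, 1986.

[7] A. Wiernik and M. Sharir, "Planar realizations of nonlinear Davenport–Schinzel sequences by segments," *Discrete Comput. Geom.*, vol. 3, pp. 15–47, 1988.

[8] L. P. Chew, K. Kedem, M. Sharir, B. Tagansky, and E. Welzl, "Voronoi diagrams of lines in 3-space under polyhedral convex distance functions," *J. Algorithms*, vol. 29, pp. 238–255, 1998.
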